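\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cov}{\mathcal{C}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\AUUC}{\mathrm{AUUC}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{definition}{Definition}

\title{AUUC Generalization Guarantees\\ by an Elementary Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the lower bound of Betlei, Diemert and Amini on the Area Under the Uplift Curve (AUUC), which is expressed through two empirical ranking risks and their local fractional Rademacher complexities. Its proof imports a Talagrand-type inequality for dependent variables, obtained by the entropy method. We give a short proof that imports no concentration result. The main step derives Bousquet's exponential moment bound, with its exact constants, by expanding one square and applying Jensen's inequality inductively. The resulting AUUC bound has smaller constants than the original. Variance and complexity are measured on the ranking losses, and we show by examples why the original statement has to be read in this way.
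\end{abstract}

\section{Introduction}

A physician or an advertiser who can treat only part of a population needs to rank individuals by the benefit they would draw from treatment. Uplift models learn such a ranking from a randomized trial, and the ranking is commonly judged by its AUUC. Betlei, Diemert and Amini \cite[Theorem 1]{BDA} bounded the expected AUUC from below, uniformly over a class of models, in terms of performance on the trial.

\textbf{Where is the difficulty?} Writing AUUC in terms of two ranking risks is a computation. The substance of the theorem is a uniform deviation bound for these risks that scales with the \emph{variance} of the losses, which the bounded differences inequality does not provide. In \cite{BDA} this bound is quoted from Ralaivola and Amini \cite{RA}, who extend the Talagrand--Bousquet inequality \cite{Tal,Bou} to dependent variables. A simpler proof must therefore simplify that inequality as well.

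\textbf{Importance of offsets.} We bound the exponential moment of a supremum by the \emph{expectation} of the same supremum with slightly enlarged summands, allowing an arbitrary deterministic offset inside both. With one summand, this comparison reduces to a second moment estimate. With many, the other summands can be placed in the offset, and the comparison is applied to each summand in turn.

\textbf{Our contributions.}
\begin{itemize}
\item[$(a)$] Proposition \ref{prop:offset} states this comparison. It contains Bousquet's bound for bounded classes, and its proof uses no entropy, isoperimetry or differential inequality (Section \ref{sec:offset}).
\item[$(b)$] Theorem \ref{thm} deduces the bound of \cite{BDA} for every confidence level and every fractional cover. The constants $\frac52,\frac54,\frac{25}{48}$ become $2,1,\frac13$, and $\log\frac2\delta$ becomes $\log\frac1\delta$. The gain also absorbs a finite-sample term that \cite{BDA} omits (Section \ref{sec:rad}).
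\item[$(c)$] Section \ref{sec:examples} justifies three conventions under which we read the original statement, by giving a counterexample to each alternative.
\end{itemize}

\section{Background}

\paragraph{Notations.}
The trial $S=(x_i,g_i,y_i)_{i\le N}$ consists of i.i.d.\ copies of $(X,G,Y)$. The group $G\in\{T,C\}$ is independent of the features $X$, and $Y\in\{0,1\}$ is the outcome. Group $g$ has $n^g$ members. Let $P^g_y$ be the law of $X$ given $G=g$, $Y=y$, and put
\[
\bar y^g=\E[Y\mid G=g]\in(0,1),\qquad \lambda^g=\bar y^g(1-\bar y^g),\qquad
\gamma=\bar y^T-\tfrac12(\bar y^T)^2-\tfrac12(\bar y^C)^2 .
\]
We write $m_g$ for the size of the smaller outcome class in group $g$. These least represented classes govern the rate in \cite{BDA}, where their sizes appear as $n_+^T$ and $n_-^C$. If some $m_g$ is zero, an empirical risk is undefined and the bound is regarded as vacuous.

A model is a measurable real function $f$ of the features. As usual, suprema over models are assumed measurable. This is automatic for countable classes and, after completing the measures, for Borel-parametrized classes such as linear models.

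\paragraph{Formalization of AUUC.}
We use the joint, relative uplift curve of \cite{BDA}.

\begin{definition}[Area Under the Uplift Curve]
Sort the individuals by decreasing $f(x_i)$, breaking ties uniformly at random. Let $w_i=1/n^T$ if $g_i=T$ and $w_i=-1/n^C$ if $g_i=C$, and let $V(f,k)$ be the sum of $w_iy_i$ over the first $k$ individuals. The area under the polygonal curve through the points $(k/N,V(f,k))$ is
\[
\AUUC(f,S)=\frac1N\sum_{k=1}^N\frac{V(f,k-1)+V(f,k)}2 .
\]
For fixed $f$, $\AUUC(f)$ is its expectation given that both groups are nonempty.
\end{definition}

\paragraph{Ranking risks.}
Let $\T^T$ be the set of pairs $z=(x,x')$ formed by a treated individual with outcome $1$ and a treated individual with outcome $0$. Define $\T^C$ in the same way in the control group, with the outcomes reversed. Pairs are indexed by individuals, so equal feature values are counted separately. Given all the labels $(g_i,y_i)_{i\le N}$, the features are independent and each pair of $\T^g$ has law $Q^g$, where $Q^T=P^T_1\otimes P^T_0$ and $Q^C=P^C_0\otimes P^C_1$. The $0/1$ loss and the associated risks are
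\[
\ell_f(x,x')=\mathbf 1_{f(x)\le f(x')},\qquad
\hat R^g(f)=\frac1{|\T^g|}\sum_{z\in\T^g}\ell_f(z),\qquad R^g(f)=\E_{Q^g}\ell_f .
\]

\section{On the Generalization Bound of AUUC and its Elementary Proof}

We first pass from AUUC to the ranking risks (Section \ref{sec:conn}). We then state the comparison for independent summands (Section \ref{sec:offset}), apply it to pairs (Section \ref{sec:rad}), and discuss earlier arguments (Section \ref{sec:related}). Each statement is followed by an outline and is proved in full in the Appendix.

\subsection{Connection between AUUC and the Two Ranking Risks}\label{sec:conn}

\begin{pro}\label{prop:auuc}
For every model $f$,
\[
\AUUC(f)\ge\gamma-\sum_{g\in\{T,C\}}\lambda^g\Bigl(R^g(f)+\frac1{2N}\Bigr).
\]
\end{pro}

\textit{Sketch of proof.} Write the rank of an individual as a sum of comparisons with the others, and take expectations.

This is a finite-sample form of \cite[Proposition 1]{BDA}, where $\AUUC(f)$ is identified with $\gamma-\sum_g\lambda^gR^g(f)$. Our proof of Theorem \ref{thm} bounds that expression too, without the term $1/(4m_g)$ below.

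\subsection{Concentration by Induction with Offsets}\label{sec:offset}

Throughout, $\phi(\theta)=e^\theta-1-\theta$.

\begin{pro}\label{prop:offset}
Let $U_1,\dots,U_n$ be independent random functions on a nonempty set $\F$, with
\[
|U_i(f)|\le1,\qquad \E U_i(f)=0,\qquad \E U_i(f)^2\le r\qquad\text{for all }i,f .
\]
Let $\theta>0$ and $\mu=\theta+2\phi(\theta)$. For every bounded function $c:\F\to\mathbb R$,
\begin{equation}\label{eq:offset}
\log\E\exp\sup_{\F}\Bigl(c+\theta\sum_{i=1}^nU_i\Bigr)\le nr\phi(\theta)+\E\sup_{\F}\Bigl(c+\mu\sum_{i=1}^nU_i\Bigr).
\end{equation}
\end{pro}

\textit{Sketch of proof.} Let $n=1$ and suppose that $c$ attains its maximum $0$ at $f_0$. Then $W=\sup(c/\theta+U_1)$ lies between $U_1(f_0)$ and $1$, so $\E(1-W)^2\le1+r$. This says $\E W^2\le r+2\E W$, and a quadratic bound on the exponential gives \eqref{eq:offset}. Jensen's inequality then allows one summand to be added at a time.

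For $c=0$ and $Z=\sup_\F\sum_iU_i$, inequality \eqref{eq:offset} reads $\log\E e^{\theta(Z-\E Z)}\le(nr+2\E Z)\phi(\theta)$. This is Bousquet's bound \cite{Bou}.

\subsection{Rademacher Generalization Bound}\label{sec:rad}

Call a nonempty set of pairs a \emph{matching} if no individual occurs in it twice. Matchings are the independent sets of the dependency graph used in \cite{BDA}.

\begin{definition}[Local fractional Rademacher complexity]\label{def:rad}
Let $\F_r$ be a nonempty class of models with $\operatorname{Var}_{Q^g}(\ell_f)\le r$ for all $f\in\F_r$ and both groups $g$. Fix any exact proper fractional cover of $\T^g$, that is, matchings $\Cov_j$ and weights $\omega_j\ge0$, depending only on the labels, such that $\sum_{j:z\in\Cov_j}\omega_j=1$ for every $z\in\T^g$. With independent uniform signs $\sigma_z$, and expectations conditional on the labels, set
\[
\Rad_g=\frac{2}{|\T^g|}\sum_j\omega_j\,\E\sup_{f\in\F_r}\sum_{z\in\Cov_j}\sigma_z\ell_f(z).
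\]
\end{definition}

This is the formula of \cite[Definition 3]{BDA} applied to the $\pm1$-valued functions $2\ell_f-1$. That paper uses the same symbol for the scores and for the functions whose variance and complexity are measured; Section \ref{sec:examples} shows that the two must be distinguished. Note that $\Rad_g\ge0$.

\begin{pro}\label{prop:pairs}
Let $\Phi_g=\sup_{f\in\F_r}\bigl(R^g(f)-\hat R^g(f)\bigr)$. Conditionally on the labels, for every $\theta>0$,
\[
\log\E\, e^{\theta m_g(\Phi_g-\Rad_g)}\le m_g\,(r+2\Rad_g)\,\phi(\theta).
\]
\end{pro}

\textit{Sketch of proof.} The mean over all pairs is an average of means over matchings of size $m_g$, and Proposition \ref{prop:offset} applies to each matching. Symmetrization bounds the expected supremum by $\Rad_g$.

\begin{theo}\label{thm}
Let $0<\delta<1$, $t=\log\frac1\delta$ and
\[
B_g=\Rad_g+\sqrt{\frac{2(r+2\Rad_g)t}{m_g}}+\frac{t}{3m_g}.
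\]
With probability at least $1-\delta$, all $f\in\F_r$ satisfy
\begin{equation}\label{eq:new}
\AUUC(f)\ge\gamma-\sum_{g\in\{T,C\}}\lambda^g\Bigl(\hat R^g(f)+B_g+\frac1{4m_g}\Bigr).
\end{equation}
On the same event they satisfy the bound of \cite[Theorem 1]{BDA},
\begin{equation}\label{eq:old}
\AUUC(f)\ge\gamma-\bigl(\lambda^T\hat R^T(f)+\lambda^C\hat R^C(f)\bigr)-C_\delta-\frac{25}{48}\Bigl(\frac{\lambda^T}{m_T}+\frac{\lambda^C}{m_C}\Bigr)\log\frac2\delta,
\end{equation}
where
\[
C_\delta=\sum_{g\in\{T,C\}}\lambda^g\left(\Rad_g+\frac{\frac52\sqrt{\Rad_g}+\frac54\sqrt{2r}}{\sqrt{m_g}}\sqrt{\log\frac2\delta}\right).
\]
\end{theo}

\textit{Sketch of proof.} Choose $\theta$ in Proposition \ref{prop:pairs} for each group, combine the groups by convexity, and apply Markov's inequality once. Proposition \ref{prop:auuc} converts the result into a bound on AUUC.

\subsection{Related Works}\label{sec:related}

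\textbf{AUUC as a ranking criterion.} The decomposition into two areas under ROC curves appears in Kuusisto et al.\ \cite{Kuu}. The form with reversed control labels and inequality \eqref{eq:old} are due to \cite{BDA}.

\textbf{Dependent pairs.} Fractional covers were brought to concentration by Janson \cite{Jan} and to Rademacher bounds by Usunier, Amini and Gallinari \cite{UAG}. Ralaivola and Amini \cite{RA} combine them with the entropy method to obtain a counterpart of the local bound of \cite{BBM}. Shao and Wu \cite{SW} extend this approach to several graphs. For bipartite pairs we use instead the older averaging argument of Hoeffding \cite[Section 5]{Hoe}, applied to suprema in ranking by Cl\'emen\c{c}on, Lugosi and Vayatis \cite{CLV}. This step, the symmetrization and the final choice of $\theta$ are standard.

\textbf{Suprema of empirical processes.} The shortest route to \eqref{eq:old} that we can assemble from earlier results is Hoeffding's averaging followed by Bousquet's inequality, which leaves the difficulty inside the latter. Its usual proof \cite{Bou}, \cite[Theorem 12.5]{BLM} refines the method of Ledoux \cite{Led} and Massart \cite{Mas}. It requires the sub-additivity of entropy, a modified logarithmic Sobolev inequality, a special calculus lemma and the integration of a differential inequality. The two steps in the proof of Proposition \ref{prop:offset} replace all four. Panchenko's short proof of Talagrand's inequality \cite{Pan} starts from the convex distance inequality, uses a second concentration result to control a random variance, and gives larger constants.

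\textbf{Induction on coordinates.} Tensorizing an exponential inequality by H\"older's or Jensen's inequality is familiar from the work of Talagrand \cite{Tal} and from the infimum-convolution method of Maurey \cite{Mau}. Closest in spirit is Samson \cite{Sam}, who derives deviation bounds for suprema from infimum-convolution inequalities. Freezing the other coordinates into an offset is also how the contraction principle is proved \cite{LT}, and the quadratic bound on the exponential is Bennett's \cite{Ben}. What we have not found in earlier work is the use of \eqref{eq:offset} as an induction hypothesis, together with the proof of its base case.

\section{Examples and scope of the statement}\label{sec:examples}

We have read \cite[Theorem 1]{BDA} with three conventions. The examples below show that \eqref{eq:old} is false under the alternatives. They play no part in the proof. In each, treatment is assigned by a fair coin, $\delta<\frac12$ is fixed and $N\to\infty$.

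\textbf{Variance and complexity concern the losses.} The class of all scores of variance at most $r$ contains the constants, so its complexity is infinite and the bound is vacuous. For subclasses, a bound in terms of scores can fail. Let $(X,Y)$ be independent of $G$ with $\Prob(Y=1)=p<\frac12$. Let $X=0$ when $Y=0$, and let $X$ be a uniform sign when $Y=1$. Take the single model $f(x)=x/N$, which has complexity $0$ and score variance at most $N^{-2}$. Here $\AUUC(f)=0$ and $\gamma=\lambda^T=\lambda^C$, so \eqref{eq:old} with $r=N^{-2}$ would say $\hat R^T+\hat R^C\ge1-O(1/N)$. But each empirical risk is the mean of about $pN/2$ fair coin flips, all independent. By the central limit theorem, the probability of this event tends to $\frac12$. In particular, an estimate of the complexity of linear \emph{scores}, such as \cite[Proposition 2]{BDA}, cannot be substituted directly for $\Rad_g$.

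\textbf{The smaller class sets the rate.} Keep this example, with the correct value $r=\frac14$. If $m_g$ were the size of the larger class, \eqref{eq:old} would give $\hat R^T+\hat R^C\ge1-K/\sqrt N$ for large $N$, with $K$ depending only on $\delta$. The left side is asymptotically normal with mean $1$ and variance $1/(pN)$, so the claim fails for small $p$.

\textbf{The factor 2 cannot be dropped.} Let $X$ be uniform on $[0,1]$. Treated individuals have outcome $1$ exactly when $X<\frac12$, and control individuals exactly when $X>\frac12$. Then $\gamma=\lambda^g=\frac14$. Take all models equal to $-x$ on a finite set and to $x$ elsewhere. Each has loss variance $0$ and $\AUUC(f)=-\frac14+o(1)$, and one of them has $\hat R^T=\hat R^C=0$. Without the factor $2$ in Definition \ref{def:rad} we would have $\Rad_g\le\frac12$, and \eqref{eq:old} would assert $\AUUC(f)\ge-o(1)$ for this model.

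\section{Conclusion and future works}

The AUUC generalization bound follows, with improved constants, from a count of ranks, an average over matchings and a short induction. The induction does not depend on uplift modeling and gives an elementary proof of Bousquet's bound for bounded classes. It would be interesting to know whether a similar comparison gives the lower-tail bounds of Klein and Rio \cite{KR}.

\section*{Appendix}
\subsection*{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:auuc}]
Condition on the groups $(g_i)_{i\le N}$. An individual $i$ of rank $\rho$ contributes $w_iy_i(N-\rho+\frac12)/N$ to the area. Averaged over the tie-breaking, this is
\[
w_iy_i\Bigl(\frac12+\frac1{2N}\sum_{j\ne i}\sgn\bigl(f(x_i)-f(x_j)\bigr)\Bigr),\qquad \sgn 0=0 .
\]
Let $g=g_i$ and $j\ne i$. The point $x_j$ is independent of $(x_i,y_i)$. Since $X$ is independent of $G$, its law is $\bar y^gP_1^g+(1-\bar y^g)P^g_0$, whatever the group of $j$. The sign has mean zero under $P_1^g\otimes P_1^g$, so
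\[
\E\bigl[y_i\sgn(f(x_i)-f(x_j))\bigr]=\lambda^g\,\E_{P_1^g\otimes P_0^g}\sgn\bigl(f(x)-f(x')\bigr).
\]
Sum over $i$. In the control group, the negative sign of $w_i$ exchanges $x$ and $x'$. Hence
\[
\AUUC(f)=\frac{\bar y^T-\bar y^C}2+\frac{N-1}{2N}\sum_g\lambda^ga^g,\qquad a^g=\E_{Q^g}\sgn\bigl(f(x)-f(x')\bigr).
\]
Since $1-2R^g(f)\le a^g\le1$, we have $\frac{N-1}{2N}a^g\ge\frac12-R^g(f)-\frac1{2N}$. Finally, $\gamma=\frac12(\bar y^T-\bar y^C+\lambda^T+\lambda^C)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:offset}]
Write $\phi=\phi(\theta)$.

\emph{One summand.} Adding a constant to $c$ changes both sides equally, so assume $\sup c=0$. Then $W=\sup(c/\theta+U_1)$ lies in $[-1,1]$. For each $f$ we have $0\le1-W\le1-c(f)/\theta-U_1(f)$, and therefore
\[
\E(1-W)^2\le\inf_f\bigl(1-c(f)/\theta\bigr)^2+r=1+r,\qquad\text{that is,}\qquad \E W^2\le r+2\E W .
\]
The power series of the exponential gives $e^{\theta w}\le1+\theta w+\phi w^2$ for $|w|\le1$. With $\log x\le x-1$, we obtain
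\[
\log\E e^{\theta W}\le\theta\,\E W+\phi\,\E W^2\le r\phi+\mu\,\E W .
\]
Since $c\le0$ and $\mu\ge\theta$, we have $\mu W=\sup\bigl(\frac\mu\theta c+\mu U_1\bigr)\le\sup(c+\mu U_1)$. This proves \eqref{eq:offset} for $n=1$.

\emph{Induction.} Let $A=U_1+\dots+U_{n-1}$ and $U=U_n$, and let $\E_A$ and $\E_U$ integrate over these independent variables. For bounded $\xi=\xi(A,U)$, put $L=\log\E_Ae^\xi$. Jensen's inequality gives $\E_Ae^{\E_U(\xi-L)}\le\E_U\E_Ae^{\xi-L}=1$, that is,
\begin{equation}\label{eq:swap}
\log\E_Ae^{\E_U\xi}\le\E_U\log\E_Ae^{\xi}.
\end{equation}
Apply in turn the case of one summand with offset $c+\theta A$, then \eqref{eq:swap}, then the case of $n-1$ summands with offset $c+\mu U$:
\begin{align*}
\log\E_A\E_U\,e^{\sup(c+\theta A+\theta U)}
&\le r\phi+\log\E_A\,e^{\E_U\sup(c+\theta A+\mu U)}\\
&\le r\phi+\E_U\log\E_A\,e^{\sup(c+\theta A+\mu U)}\\
&\le nr\phi+\E_U\E_A\sup(c+\mu A+\mu U).\qedhere
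\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pairs}]
Condition on the labels and drop the index $g$. For nonempty $M\subseteq\T$ let
\[
\Phi(M)=\sup_{f\in\F_r}\frac1{|M|}\sum_{z\in M}\bigl(R(f)-\ell_f(z)\bigr).
\]
Let $M'$ be a random subset of $M$ of fixed size, independent of the features, that contains each pair of $M$ with the same probability. The mean over $M$ is the expectation of the mean over $M'$, so
\begin{equation}\label{eq:avg}
\Phi(M)\le\E_{M'}\Phi(M').
\end{equation}
The pairs of a matching are i.i.d.\ with law $Q$, so for a matching $M$ the law of $\Phi(M)$ depends only on $|M|$. Fix a matching $D$ of the maximum size $m$.

Apply \eqref{eq:avg} to $M=\T$ and a uniformly random matching of size $m$. Jensen's inequality, followed by Proposition \ref{prop:offset} with $c=0$ and $U_z(f)=R(f)-\ell_f(z)$ for $z\in D$, gives
\[
\log\E e^{\theta m\Phi(\T)}\le\log\E e^{\theta m\Phi(D)}\le mr\phi(\theta)+m\bigl(\theta+2\phi(\theta)\bigr)\E\Phi(D).
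\]

It remains to show that $\E\Phi(D)\le\Rad$. Applying \eqref{eq:avg} to $M=D$ and a uniformly random subset of size $|\Cov_j|$ gives $\E\Phi(D)\le\E\Phi(\Cov_j)$. Let $(z')_{z\in\Cov_j}$ be an independent copy of the pairs of $\Cov_j$. Exchanging any $z$ with its copy preserves the joint law, so
\begin{align*}
|\Cov_j|\,\E\Phi(D)\le|\Cov_j|\,\E\Phi(\Cov_j)
&\le\E\sup_f\sum_{z\in\Cov_j}\bigl(\ell_f(z')-\ell_f(z)\bigr)\\
&=\E\sup_f\sum_{z\in\Cov_j}\sigma_z\bigl(\ell_f(z')-\ell_f(z)\bigr)
\le2\,\E\sup_f\sum_{z\in\Cov_j}\sigma_z\ell_f(z).
\end{align*}
Multiply by $\omega_j$, sum over $j$, and use $\sum_j\omega_j|\Cov_j|=|\T|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
It suffices to argue conditionally on the labels. We may assume $r>0$; for $r=0$, keep the class fixed and let the variance bound decrease to $0$. For each group put
\[
v=r+2\Rad_g,\qquad u=\sqrt{\frac{2t}{m_gv}},\qquad \theta_g=\frac{u}{1+u/3},\qquad \xi_g=\theta_gm_g(\Phi_g-B_g).
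\]
Then $B_g=\Rad_g+vu+vu^2/6$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, we also have $\phi(\theta_g)\le\frac{\theta_g^2}{2(1-\theta_g/3)}=\frac{\theta_gu}2$. Proposition \ref{prop:pairs} gives
\[
\log\E e^{\xi_g}\le\theta_gm_g\Bigl(\frac{vu}2-vu-\frac{vu^2}6\Bigr)=-\frac{m_gvu^2}2=-t .
\]
Choose weights $p_g$ proportional to $\lambda^g/(\theta_gm_g)$ with $p_T+p_C=1$. By Markov's inequality and convexity,
\[
\Prob\Bigl(\sum_g\lambda^g(\Phi_g-B_g)>0\Bigr)=\Prob\Bigl(\sum_gp_g\xi_g>0\Bigr)\le\sum_gp_g\,\E e^{\xi_g}\le\delta .
\]
Outside this event, $\sum_g\lambda^gR^g(f)\le\sum_g\lambda^g(\hat R^g(f)+B_g)$ for all $f\in\F_r$. Proposition \ref{prop:auuc} and $N\ge2m_g$ now give \eqref{eq:new}. Inequality \eqref{eq:old} follows because
\[
\sqrt{2(r+2\Rad_g)}\le\sqrt{2r}+2\sqrt{\Rad_g},\qquad t\le\log\frac2\delta,\qquad
\frac t3+\frac14\le\frac{25}{48}(t+\log2)=\frac{25}{48}\log\frac2\delta .\qedhere
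\]
\end{proof}

\end{document}
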